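# A Short Proof of the Gaussian Fluctuations of Isolated Modularity Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the central limit theorem stated by Kadavankandy and Couillet for the modularity matrix of a dense Stochastic Block Model (SBM). The model has a fixed number of communities of linear size and edge probabilities $q_0+O(n^{-1/2})$, with $0<q_0<1$. If the leading signal eigenvalues are separated and stay above $\sigma=\sqrt{q_0(1-q_0)}$, then any fixed number of rescaled entries of the corresponding eigenvectors are asymptotically independent Gaussians. The proof approximates each eigenvector in Euclidean norm by a geometric sum over self-avoiding paths. The symmetry between nodes of a community then turns this into an approximation of individual entries. The only result quoted from random matrix theory is the classical bound on the spectral norm.

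**Index Terms**—spectral clustering, stochastic block model, self-avoiding paths, exchangeability.

## I. INTRODUCTION

Spectral community detection labels each node of a graph using the entries of a few eigenvectors at that node. Its error rate therefore depends on the law of these entries. In a dense SBM whose edge probabilities differ by $O(n^{-1/2})$, the modularity matrix [14] is close to a spiked random matrix in which signal and noise have comparable norms [1]. First-order perturbation theory does not suffice in this regime.

In [10, Theorem 1], Kadavankandy and Couillet state that the entries of the isolated dominant eigenvectors are asymptotically independent and Gaussian. Their article does not include a proof. It also states a result for Gaussian mixtures, which we do not revisit. That model is treated in [11] by rotational invariance, a property that Bernoulli noise lacks.

For non-Gaussian noise, the closest results proceed by comparison with a Gaussian model. In [4], Chen and Kunisky prove entrywise universality for rank-one delocalized spikes, with an application to a dense two-community SBM. They use the isotropic local law and a Lindeberg exchange argument of about twenty pages. In [5], Chen and Lam use Gaussian interpolation to extend the Gaussian analysis of [13] for empirical averages over the top eigenvector. Both works allow more general signals and noise than we do, and [4] gives rates. Neither states the joint limit for several eigenvectors of the modularity matrix.

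The present article proves this joint limit directly, in three steps:

1. Sums over self-avoiding paths have Gaussian entries in the limit and satisfy a three-term recursion.
2. By the recursion, a geometric series of these sums approximates the eigenvector in Euclidean norm.
3. The approximation error is exchangeable within each community, so an error of norm $o(1)$ is $o(n^{-1/2})$ at any given node.

The last step makes entrywise perturbation estimates unnecessary. We need no local law, no semicircle law, no Gaussian comparison and no earlier theorem on spiked matrices.

The ingredients have precedents. Self-avoiding paths are used for community detection and spiked matrices in [8], [12]. Lemmas 1 and 2 below are weighted versions, for paths, of the tree calculus of Jones and Pesenti [9], which follows [2]. The recursion is the Chebyshev recursion familiar from non-backtracking walks [6]. Locating outliers through a compressed resolvent is standard [3], and the expansion of the modularity matrix is due to [1]. Exchangeability links averages to marginals in the theory of propagation of chaos [15]. Our contribution is to combine these ideas into a short argument, and we prove each of them in the form needed.

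## II. EIGENVECTOR ANALYSIS FOR SBM GRAPHS

### A. Graph Model

Fix $K\ge2$ and $q_0\in(0,1)$, and let $\sigma^2=q_0(1-q_0)$. Each node $l\in\{1,\dots,n\}$ belongs to a community $C_l\in\{1,\dots,K\}$. Community $a$ has $n_a=c_an$ nodes, with $c_a$ bounded away from zero. The adjacency matrix $\mathbf A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with
$$\Pr(A_{jl}=1)=q_0\Big(1+\frac{M_{C_jC_l}}{\sqrt n}\Big),$$
where $\mathbf M\in\mathbb R^{K\times K}$ is symmetric and bounded in $n$. With $\mathbf d=\mathbf A\mathbf 1_n$, the modularity matrix is
$$\mathbf B=\mathbf A-\frac{\mathbf d\mathbf d^T}{\mathbf d^T\mathbf 1_n},$$
and we set $\mathbf B=0$ for the empty graph.

Let $\bar{\mathbf 1}=\mathbf 1_n/\sqrt n$ and $\mathbf\Pi=\mathbf I-\bar{\mathbf 1}\bar{\mathbf 1}^T$. Let the columns of $\mathbf J\in\{0,1\}^{n\times K}$ be the community indicators. The signal matrix is
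$$\mathbf P=\frac{q_0}{n}\mathbf\Pi\mathbf J\mathbf M\mathbf J^T\mathbf\Pi=\frac{q_0}{n}\mathbf J\widetilde{\mathbf M}\mathbf J^T,\qquad \widetilde{\mathbf M}=(\mathbf I-\mathbf 1_K\mathbf c^T)\mathbf M(\mathbf I-\mathbf c\mathbf 1_K^T).$$
Its range lies in the $(K-1)$-dimensional space of vectors that are constant on each community and orthogonal to $\bar{\mathbf 1}$. Choose an orthonormal eigenbasis $\mathbf u_1,\dots,\mathbf u_{K-1}$ of this space, in decreasing order of eigenvalue. The numbers $\sqrt n\,u_{il}$ are bounded, because $n_au_{il}^2\le1$ for $l$ in community $a$.

We assume that the eigenvalues converge to limits $\theta_1\ge\dots\ge\theta_{K-1}$, as they do when $\mathbf M$ and $\mathbf c$ converge. We put $\theta_K=0$.

### B. Asymptotic Eigenvector Distribution

Let $\lambda_i(\cdot)$ denote the $i$-th largest eigenvalue. Let $\mathbf v_i$ be a unit eigenvector for $\lambda_i(\mathbf B)$, with sign chosen so that $\mathbf u_i^T\mathbf v_i\ge0$. Write $Q$ for the standard Gaussian tail function.

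*Theorem 1:* Let $1\le r\le K-1$ satisfy
$$\theta_1>\dots>\theta_r>\max(\sigma,\theta_{r+1}),\tag{1}$$
and put $\beta_i=\sqrt{1-\sigma^2/\theta_i^2}$. Then $\lambda_i(\mathbf B)/\sqrt n\to\theta_i+\sigma^2/\theta_i$ in probability for $i\le r$. Moreover, for fixed $m$, distinct nodes $l_1,\dots,l_m$ that may depend on $n$, and real numbers $t_{is}$,
$$\lim_{n\to\infty}\Pr\Big(\bigcap_{i\le r,\ s\le m}\big\{\theta_i\sqrt n\,(v_{il_s}-\beta_iu_{il_s})\ge t_{is}\big\}\Big)=\prod_{i\le r,\ s\le m}Q\Big(\frac{t_{is}}{\sigma}\Big).\tag{2}$$

Convergence of the signal eigenvalues is only a convenience. If the eigenvalues at size $n$ satisfy (1) with a fixed margin, then (2) holds with those eigenvalues, by passing to subsequences.

Equation (2) is the conclusion of [10, Theorem 1]. Two points in the printed statement need interpretation.

- *Normalization.* There the $\theta_i$ are called the eigenvalues of $\widetilde{\mathbf M}$. The formulas in [10, Corollary 1] show that the eigenvalues and unit eigenvectors of $\mathbf P$ are meant.
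- *Threshold.* The printed hypothesis is that the $\theta_i$ are distinct and $\theta_{J-1}>2\sigma>\theta_J$, with a conclusion for $i\le J$. Theorem 1 needs only the threshold $\sigma$. It covers all $i\le J-1$, and also $i=J$ when $\theta_J>\sigma$. When $\theta_J\le\sigma$, the $J$-th eigenvalue does not separate above the bulk edge, by (7) below, and for $|\theta_J|<\sigma$ the printed centering is not a real number. Such an index gives no isolated dominant eigenvector, and we claim nothing about it.

For two communities the parameters are explicit.

*Corollary 1:* Let $K=2$, let $\mathbf M$ be fixed, and let the community proportions converge to $c_1,c_2>0$. Suppose that
$$\theta:=q_0(M_{11}+M_{22}-2M_{12})c_1c_2>\sigma,$$
and put $\beta=\sqrt{1-\sigma^2/\theta^2}$. Then any fixed number of entries of $\sqrt n\,\mathbf v_1$ are asymptotically independent Gaussians of variance $\sigma^2/\theta^2$. Up to a global sign, their means are $\mu_1=\beta\sqrt{c_2/c_1}$ in community 1 and $\mu_2=-\beta\sqrt{c_1/c_2}$ in community 2.

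Indeed, $\sqrt n\,\mathbf u_1$ takes the values $\sqrt{n_2/n_1}$ and $-\sqrt{n_1/n_2}$, and $\mathbf u_1^T\mathbf P\mathbf u_1\to\theta$.

## III. PROOF OF THEOREM 1

We write $\|\cdot\|$ for the Euclidean and spectral norms. For vectors or matrices, $\mathbf a\approx\mathbf b$ means that $\|\mathbf a-\mathbf b\|\to0$ in probability. Set
$$\mathbf W=\frac{\mathbf A-\mathbb E\mathbf A}{\sigma\sqrt n},\qquad\mathbf H=\frac{\mathbf B}{\sigma\sqrt n},\qquad\alpha_i=\frac{\theta_i}{\sigma}.$$
The matrix $\mathbf W$ has zero diagonal and centered entries bounded by $O(n^{-1/2})$. Also $n\,\mathbb EW_{jl}^2\to1$ uniformly in $j\ne l$.

We quote the norm bound of Füredi and Komlós [7], in the form given by Vu [16]. *If a symmetric $n\times n$ matrix has independent, centered, uniformly bounded entries on and above the diagonal, with variances at most a constant $s^2$, then for each $\varepsilon>0$ its norm is at most $(2s+\varepsilon)\sqrt n$ with probability tending to one.* Applying this with every $s>\sigma$ gives
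$$\|\mathbf W\|\le2+o_P(1).\tag{3}$$

### A. Sums over Paths

A *path* of length $k$ is a sequence $\gamma=(\gamma_0,\dots,\gamma_k)$ of distinct nodes. Its edges are the pairs $\{\gamma_{p-1},\gamma_p\}$, whether or not they occur in the graph. Its weight is $W_\gamma=\prod_{p=1}^kW_{\gamma_{p-1}\gamma_p}$. Define $\mathbf x_i^{(k)}\in\mathbb R^n$ by
$$x_{il}^{(k)}=\sum_{\gamma\text{ of length }k,\ \gamma_0=l}W_\gamma\,u_{i\gamma_k}.$$
Thus $\mathbf x_i^{(0)}=\mathbf u_i$, $\mathbf x_i^{(1)}=\mathbf W\mathbf u_i$, and $\mathbf x_i^{(k)}=0$ for $k\ge n$. We will use repeatedly that products of entries of $\mathbf W$ over distinct edge sets are orthogonal in $L^2$.

*Lemma 1:* Fix $m$, indices $i_1,\dots,i_m$ and lengths $k_1,\dots,k_m\ge1$. Let $g^{(k)}_{il}$ be independent standard Gaussians. Uniformly over nodes $l_1,\dots,l_m$, not necessarily distinct,
$$\mathbb E\prod_{s=1}^m\sqrt n\,x^{(k_s)}_{i_sl_s}=\mathbb E\prod_{s=1}^mg^{(k_s)}_{i_sl_s}+o(1).$$

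*Proof:* Let $N=\sum_sk_s$ and expand the left side over $m$-tuples of paths. Each term is $O(n^{-N/2})$. It vanishes unless every edge used lies on at least two of the paths, so consider only such tuples.

Call a node of the tuple *free* if it is not among $l_1,\dots,l_m$. A free node lies on at least two paths, so it occupies at least two of the $N$ non-initial positions. Hence there are at most $N/2$ free nodes. There are $O(n^p)$ tuples with $p$ free nodes, so those with $p<N/2$ contribute $o(1)$.

In the remaining tuples, every non-initial position holds a free node, and each free node lies on exactly two paths. These two paths have the same edges at that node, since no third path can repeat them. The agreement propagates from one free node to the next, so the two paths have the same edge set. They also start at the same node, their only non-free one. The tuple therefore splits into pairs of identical paths, and different pairs share no free node.

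Fix such a pairing of $\{1,\dots,m\}$. Each edge contributes $(1+o(1))/n$ to the expectation. Letting the $N/2$ free nodes range over all nodes without restriction changes the sum by $o(1)$. The sum then factorizes, and a pair $\{s,t\}$ contributes
$$\mathbb 1\{k_s=k_t,\ l_s=l_t\}\;n^{k_s-1}n^{-k_s}\sum_jn\,u_{i_sj}u_{i_tj}=\mathbb 1\{(i_s,k_s,l_s)=(i_t,k_t,l_t)\}.$$
Summing over pairings gives Wick's formula for the Gaussian moment. ∎

*Lemma 2:* For each fixed $k\ge1$, $\ \mathbf W\mathbf x_i^{(k)}\approx\mathbf x_i^{(k+1)}+\mathbf x_i^{(k-1)}$.

*Proof:* Drop the index $i$. The $l$-th entry of $\mathbf W\mathbf x^{(k)}$ is the sum of $W_{l\gamma_0}W_\gamma u_{\gamma_k}$ over paths of length $k$ with $\gamma_0\ne l$. We split the sum according to the position of $l$ in $\gamma$. A contribution with second moment $O(n^{-2})$, uniformly in $l$, forms a vector $\approx0$ and can be discarded.

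The paths that avoid $l$ give exactly $x_l^{(k+1)}$.

If $l=\gamma_p$ with $p\ge2$, the term is a product over $k+1$ distinct edges. These form a cycle through $l$ with a possibly empty tail at $l$, and they determine $\gamma$ up to the direction of the cycle. There are $O(n^k)$ such terms. By orthogonality their sum has second moment $O(n^k\cdot n^{-k-1}\cdot n^{-1})=O(n^{-2})$.

The paths with $\gamma_1=l$ give
$$\sum_{j\ne l}W_{lj}^2\big(x_l^{(k-1)}-b_{lj}\big),$$
where $b_{lj}$ is the part of $x_l^{(k-1)}$ coming from paths that visit $j$. There are $O(n^{k-2})$ such paths, and none if $k=1$, so $\mathbb Eb_{lj}^2=O(n^{-2})$. Since $W_{lj}^2=O(1/n)$, the triangle inequality in $L^2$ shows that $\sum_jW_{lj}^2b_{lj}$ also has second moment $O(n^{-2})$.

Finally, $\max_l|\sum_jW_{lj}^2-1|\to0$ in probability, by Hoeffding's inequality and a union bound. Since $\mathbb E\|\mathbf x^{(k-1)}\|^2=O(1)$, the remaining vector is $\approx\mathbf x^{(k-1)}$. ∎

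### B. The Geometric Series

For $\tau>1$ and $i\le K-1$, define
$$\mathbf y_i(\tau)=\sum_{k\ge0}\tau^{-k}\mathbf x_i^{(k)}.$$

*Lemma 3:* For fixed $\tau,\tau_1,\dots,\tau_r>1$:

(a) $\big((\tau+\tau^{-1})\mathbf I-\mathbf W\big)\mathbf y_i(\tau)\approx\tau\mathbf u_i$.

(b) In probability, $\bar{\mathbf 1}^T\mathbf y_i(\tau)\to0$, $\ \mathbf u_j^T\mathbf y_i(\tau)\to\delta_{ij}$ and $\|\mathbf y_i(\tau)\|^2\to(1-\tau^{-2})^{-1}$.

(c) For distinct nodes $l_1,\dots,l_m$, the variables $\sqrt n\,(y_{il_s}(\tau_i)-u_{il_s})$, with $i\le r$ and $s\le m$, converge jointly in law to independent $\mathcal N\big(0,(\tau_i^2-1)^{-1}\big)$ variables.

*Proof:* Let $s_n=\max_{j,l}n\,\mathbb EW_{jl}^2$, so that $s_n\to1$. At most $n^k$ paths of length $k$ start at $l$, and distinct paths from $l$ have distinct edge sets. Hence
$$\limsup_{n\to\infty}\ \max_l\ n\,\mathbb E\Big(\sum_{k>L}\tau^{-k}x_{il}^{(k)}\Big)^2\le\limsup_{n\to\infty}\ C\sum_{k>L}\Big(\frac{s_n}{\tau^2}\Big)^k=O(\tau^{-2L}).$$
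This controls the tail of the series at each node and in norm. By (3) it also controls the image of the tail under $\mathbf W$. We may therefore truncate at $k=L$, let $n\to\infty$, and then let $L\to\infty$.

(a) By Lemma 2 and $\mathbf W\mathbf x_i^{(0)}=\mathbf x_i^{(1)}$, the truncated sum telescopes:
$$\big((\tau+\tau^{-1})\mathbf I-\mathbf W\big)\sum_{k=0}^L\tau^{-k}\mathbf x_i^{(k)}\approx\tau\mathbf u_i+\tau^{-L-1}\mathbf x_i^{(L)}-\tau^{-L}\mathbf x_i^{(L+1)}.$$
The last two terms vanish in the double limit, since $\mathbb E\|\mathbf x_i^{(k)}\|^2\to1$ for each $k$.

(b) Let $k,k'\ge1$ and $\mathbf w\in\{\bar{\mathbf 1},\mathbf u_1,\dots,\mathbf u_{K-1}\}$. Write
$$\mathbf w^T\mathbf x_i^{(k)}=\frac1n\sum_ln\,w_lx_{il}^{(k)},\qquad(\mathbf x_i^{(k)})^T\mathbf x_i^{(k')}-\delta_{kk'}=\frac1n\sum_l\big(n\,x_{il}^{(k)}x_{il}^{(k')}-\delta_{kk'}\big).$$
By Lemma 1, the summands in each average have bounded second moments, and the product of two different summands has expectation $o(1)$ uniformly. Both averages thus tend to zero in $L^2$. Together with $\mathbf x_i^{(0)}=\mathbf u_i$, this gives the three limits.

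(c) By Lemma 1 and the method of moments, the truncated sums converge jointly to $\sum_{k=1}^L\tau_i^{-k}g_{is}^{(k)}$. These are independent Gaussians, and their variances tend to $(\tau_i^2-1)^{-1}$. ∎

### C. Approximation in Norm

*Step 1: the spiked form.* Write $\mathbf A=q_0n\,\bar{\mathbf 1}\bar{\mathbf 1}^T+\mathbf R$. Then
$$\mathbf R=\sigma\sqrt n\,\mathbf W+q_0n^{-1/2}\mathbf J\mathbf M\mathbf J^T-\mathbf D,$$
where $\mathbf D$ is diagonal with bounded entries. In particular $\|\mathbf R\|=O_P(\sqrt n)$. Since $\mathbf B\bar{\mathbf 1}=0$,
$$\mathbf B=\mathbf\Pi\mathbf B\mathbf\Pi=\mathbf\Pi\mathbf R\mathbf\Pi-\frac{(\mathbf\Pi\mathbf R\bar{\mathbf 1})(\mathbf\Pi\mathbf R\bar{\mathbf 1})^T}{q_0n+\bar{\mathbf 1}^T\mathbf R\bar{\mathbf 1}}.$$
The last term has norm $O_P(1)$. Dividing by $\sigma\sqrt n$ gives
$$\mathbf H\approx\mathbf\Pi\mathbf W\mathbf\Pi+\sum_{j=1}^{K-1}\alpha_j\mathbf u_j\mathbf u_j^T.\tag{4}$$

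*Step 2: approximate eigenvectors.* For $i\le r$, put $\mathbf y_i=\mathbf y_i(\alpha_i)$ and $z_i=\alpha_i+\alpha_i^{-1}$. Lemma 3(b) gives $\mathbf\Pi\mathbf y_i\approx\mathbf y_i$. By (4) and Lemma 3(a),(b),
$$\mathbf H\mathbf y_i\approx\mathbf\Pi(z_i\mathbf y_i-\alpha_i\mathbf u_i)+\alpha_i\mathbf u_i\approx z_i\mathbf y_i.\tag{5}$$
Since $\|\mathbf y_i\|\to1/\beta_i$, the matrix $\mathbf H$ has an eigenvalue within $o_P(1)$ of each of $z_1>\dots>z_r$.

*Step 3: the other eigenvalues.* Let $\rho=\max(1,\alpha_{r+1})$, take any $\tau>\rho$, and put $z=\tau+\tau^{-1}>2$. By (3), with probability tending to one, $\mathbf G=(z\mathbf I-\mathbf W)^{-1}$ is positive definite and has bounded norm. Lemma 3(a) gives $\mathbf G\mathbf u_j\approx\mathbf y_j(\tau)/\tau$ for every $j$. With $\mathbf U=[\mathbf u_1\cdots\mathbf u_{K-1}]$, Lemma 3(b) then gives $\mathbf U^T\mathbf G\mathbf U\approx\mathbf I/\tau$.

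Hence $\rho\|\mathbf G^{1/2}\mathbf U\|^2\to\rho/\tau<1$. With probability tending to one we thus have $\rho\,\mathbf G^{1/2}\mathbf U\mathbf U^T\mathbf G^{1/2}\preceq\mathbf I$, that is, $\mathbf W+\rho\mathbf U\mathbf U^T\preceq z\mathbf I$. Multiplying by $\mathbf\Pi$ on both sides yields
$$\mathbf\Pi\mathbf W\mathbf\Pi+\rho\mathbf U\mathbf U^T\preceq z\mathbf I.\tag{6}$$
On the orthogonal complement of $\mathbf u_1,\dots,\mathbf u_r$, the quadratic form of the right side of (4) is at most that of the left side of (6). By the Courant–Fischer theorem,
$$\lambda_{r+1}(\mathbf H)\le\tau+\tau^{-1}+o_P(1)\qquad\text{for every }\tau>\max(1,\alpha_{r+1}).\tag{7}$$
This step did not use (1), so (7) holds for all $0\le r\le K-1$.

*Step 4: identification.* By (1) we can choose $\tau<\alpha_r$, so that $z<z_r$. The $r$ eigenvalues found in Step 2 are then the $r$ largest. Thus $\lambda_i(\mathbf H)\to z_i$ in probability, which is the first claim of the theorem.

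With probability tending to one, all eigenvalues other than $\lambda_i(\mathbf H)$ are at distance at least some fixed $\delta>0$ from $z_i$. Expanding $\mathbf y_i$ in an eigenbasis of $\mathbf H$ and using (5),
$$\|\mathbf y_i-(\mathbf v_i^T\mathbf y_i)\mathbf v_i\|\le\delta^{-1}\|(\mathbf H-z_i\mathbf I)\mathbf y_i\|=o_P(1).$$
It follows that $|\mathbf v_i^T\mathbf y_i|\to1/\beta_i$. The sign is positive with probability tending to one, because $\mathbf u_i^T\mathbf y_i\to1$ and $\mathbf u_i^T\mathbf v_i\ge0$. Therefore
$$\mathbf v_i\approx\beta_i\mathbf y_i.\tag{8}$$

### D. From the Norm to the Entries

Fix $i\le r$ and let $\mathbf e=\mathbf v_i-\beta_i\mathbf y_i$. Let $\Omega$ be the event that $\lambda_i(\mathbf H)$ is simple, $\mathbf u_i^T\mathbf v_i>0$ and $\|\mathbf e\|\le1$. By Step 4, $\Pr(\Omega)\to1$.

Relabel the nodes by a permutation that preserves each community. This leaves unchanged the law of $\mathbf A$, the matrix $\mathbb E\mathbf A$ and the vector $\mathbf u_i$. It permutes the entries of $\mathbf y_i$. It permutes those of $\mathbf v_i$ in the same way whenever the first two conditions of $\Omega$ hold, since they determine $\mathbf v_i$ uniquely. So $\Omega$ is invariant, and $\mathbb E[e_l^2\mathbb 1_\Omega]$ is the same for all nodes $l$ of a community $a$. Consequently
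$$\mathbb E\big[n\,e_l^2\,\mathbb 1_\Omega\big]\le\frac1{c_a}\,\mathbb E\big[\|\mathbf e\|^2\,\mathbb 1_\Omega\big]\longrightarrow0,$$
by (8) and bounded convergence. For any deterministic sequence of nodes $l$, we obtain
$$\theta_i\sqrt n\,(v_{il}-\beta_iu_{il})=\theta_i\beta_i\sqrt n\,(y_{il}-u_{il})+o_P(1).$$
By Lemma 3(c), the right sides for $i\le r$ and $l\in\{l_1,\dots,l_m\}$ converge jointly to independent centered Gaussians of variance
$$\frac{\theta_i^2\beta_i^2}{\alpha_i^2-1}=\sigma^2.$$
This proves (2). ∎

## IV. APPLICATION TO THE CLASSIFICATION ERROR

As in [10], the eigenvector law gives the error rate of thresholding. Take $K=2$, and assign node $l$ to community 1 when $\sqrt n\,v_{1l}>t$. Let $F_a(t)$ be the fraction of community $a$ assigned in this way.

*Corollary 2:* Under the assumptions of Corollary 1, with $\mathbf u_1$ positive on community 1, for each $t\in\mathbb R$ and $a=1,2$,
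$$F_a(t)\to Q\Big(\frac\theta\sigma(t-\mu_a)\Big)\quad\text{in probability.}$$

*Proof:* The nodes in Theorem 1 may depend on $n$, so the convergence there is uniform in their choice. The case $m=1$ shows that $\mathbb EF_a(t)$ tends to the stated limit. The case $m=2$ shows that $\mathbb EF_a(t)^2$ tends to its square. ∎

This is [10, Theorem 3], with a factor $\theta$ that is missing from the printed formulas. For two equal communities and $t=0$, the misclassified fraction tends to $Q\big(\sqrt{\theta^2/\sigma^2-1}\big)$.

## V. CONCLUSIONS

For separated signal eigenvalues above $\sigma$, the Gaussian limit of the modularity eigenvectors of a dense SBM follows from two path counts, the spectral norm bound and the symmetry within communities. The same argument locates the isolated eigenvalues. As given, it yields no rate of convergence, and it does not reach the critical case $\theta_i=\sigma$, where the series of Section III-B no longer has small tails. A natural next case is the degree-corrected model with independent, identically distributed node weights. It keeps the symmetry used in Section III-D but requires a different recursion.
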